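# RECOVERING THE PARTIAL ORDER OF WELL-SEPARATED LATENT CLASSES: OPTIMAL SAMPLE SIZES AND A TRANSITION AT FOUR LEVELS PER ITEM

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized latent class analysis estimates which classes each item merges and then reads the partial order of the classes off this pattern. We determine how many subjects can be saved by estimating the order directly. We consider long tests with well-separated classes, none of them rare, including a least and a greatest class. Each item has at most $L$ distinct response probabilities, at least $\Delta$ apart, and each failure of dominance occurs on at least $s$ of the $J$ items. Over a stated range of these parameters and of the number of classes, we find the minimax sample size up to absolute constants. When the number of classes is fixed, $s$ is proportional to $J$, and $J^{-1}\le\Delta\le J^{-1/4}$, it is $\Delta^{-2}J^{-1/2}$ for two levels, $\Delta^{-2}J^{-1/3}$ for three, and $\Delta^{-2}(\log J)^{-3}$ for four or more. The pattern requires $\Delta^{-2}\log J$ subjects. Thus a polynomial saving is possible in this regime exactly when items have at most three levels. One estimator attains all three rates without knowing the parameters. The transition disappears if a list of $L$ possible levels is supplied for each item.

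Key words: latent class analysis, partially merged pattern, partial order, minimax lower bound, moment matching

## 1. Introduction

An exploratory latent class analysis becomes useful for diagnosis once its classes can be compared. One class lies below another if its probability of a positive response is no larger on any item. A chain of classes suggests a single trait (Croon, 1990), whereas incomparable classes point to several attributes. Partially ordered classes also underlie sequential diagnosis (Tatsuoka and Ferguson, 2003).

Chen, Li, Liu and Ying (2017) obtain this order through the *partially merged pattern*, which records the ties and strict inequalities among the classes on every item. They prove that a penalized likelihood estimator recovers the pattern for a fixed test. They also argue that the pattern is needed for the order, since an unrestricted estimate breaks ties at random. Related penalized methods are used to learn attribute hierarchies (Wang and Lu, 2021; Ma, Ouyang and Xu, 2023). Xu *et al.* (2026) recover the pattern by refining an unrestricted fit, again for a fixed test. For long tests, Lyu and Gu (2025) study the optimal classification of subjects.

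The order is a much coarser object than the pattern, so it might be learned from fewer subjects. We determine how many fewer, assuming that the classes are well separated and include a least and a greatest one. The answer depends on the quantity that the penalty of Chen *et al.* controls: the number of distinct response probabilities, or *levels*, of an item.

Suppose that dominance, whenever it fails, fails on a fixed fraction of the items, possibly by very little on each. With two levels, as in the binary skills model of Haertel (1989), the saving can be a power of the test length. With three levels it is a smaller power. With four levels no procedure saves more than a power of the logarithm of the test length, and the problem is as hard as with no bound on the number of levels.

The closest mathematical work concerns testing whether a Gaussian mean lies in an orthant. Building on Juditsky and Nemirovski (2002), Blanchard, Carpentier and Gutzeit (2018, Theorem 3.6) place the squared Euclidean separation rate in dimension $J$ between $J/\log^3J$ and $J$, in units of the noise variance. Our four-level lower bound uses their moment-matching idea, and its third power of the logarithm has the same origin. For the present problem we obtain matching bounds, including the dependence on the number and size of the violations. To our knowledge, the two- and three-level rates, the transition at four levels, and the effect of knowing the levels are new.

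Other tools are borrowed as well. Unbiased estimation of a polynomial surrogate follows Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2019). Thresholded sums are standard in sparse testing (Collier, Comminges and Tsybakov, 2017). Our grouping of subjects adapts the covariance-difference idea of Bunea *et al.* (2020).

Section 2 explains the role of the levels and defines the estimator. Section 3 states the theorems, Section 4 compares the rates in an example, and Section 5 concludes. All proofs are in the appendix.

## 2. Partial Order and Partially Merged Pattern

### 2.1. Latent Class Models

There are $N$ subjects, $J$ binary items and $M$ classes. Subjects belong independently to class $m$ with probability $\pi_m$. Given the class $m$ of subject $i$, the entries of the response vector $\mathbf R_i$ are independent, with $P(R_i^j=1)=c_{j,m}$. The levels of item $j$ are the distinct values among $c_{j,1},\dots,c_{j,M}$.

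Item $j$ is a *reversal* for the ordered pair $(m,m')$ if $c_{j,m}>c_{j,m'}$. We write $m\preceq m'$ if the pair has no reversal. The partially merged pattern is the array of signs of all the differences $c_{j,m}-c_{j,m'}$.

### 2.2. Ties Forced by a Small Number of Levels

Suppose that there are a least class $\bot$ and a greatest class $\top$, such as the profiles with no attributes and with all attributes. For an item $j$ and a pair $(m,m')$, put

$$t_1=c_{j,m}-c_{j,m'},\qquad t_2=c_{j,m}-c_{j,\bot},\qquad t_3=c_{j,\top}-c_{j,m'}.\tag{1}$$

Always $t_2,t_3\ge0$, and on a reversal all three differences are positive.

Now consider an item that is not a reversal. If $t_1t_2\ne0$, then $c_{j,\bot}<c_{j,m}<c_{j,m'}$, so the item has at least three levels. If $t_1t_2t_3\neq0$, it has at least four. Hence

$$t_1\cdots t_L=0\quad\text{on every non-reversal with at most }L\text{ levels},\qquad L=2,3.\tag{2}$$

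We can therefore add estimates of this product across items without cancellation, even when no single reversal is visible.

The degree of the product cannot be lowered. Code three equally spaced levels as $0,1,2$, and let $(x,y)$ be the levels of $m$ and $m'$. Consider two item pools.

| Pool | One quarter of items | One half | One quarter |
|---|---|---|---|
| $m\preceq m'$ | $(0,0)$ | $(1,1)$ | $(0,2)$ |
| $m\not\preceq m'$ | $(1,0)$ | $(0,1)$ | $(1,2)$ |

The pools have the same moments of $(x,y)$ up to degree two.

With four levels, the non-reversals $c_{j,\bot}<c_{j,m}<c_{j,m'}<c_{j,\top}$ fill an open set. No nonzero polynomial in these four probabilities vanishes on that set, so (2) has no analogue.

### 2.3. An Estimator of the Partial Order

Take $b$ responses with success probability $x$ and $b$ with success probability $y$, all independent, with $b$ odd. Pair them, subtract, and replace each zero difference by an independent fair sign. This gives $b$ independent signs with mean $t=x-y$. We call their sum $D$ a *comparison of size $b$ and drift $t$*. For integers $r\ge0$, define

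$$S_r(D)=\operatorname{sign}(D)\,\mathbf 1\{|D|\ge\sqrt{2br}\}.$$

Within each test below, different comparisons on the same item use disjoint subjects, chosen by their indices. Each test addresses a hypothesis $m\preceq m'$.

*Step 1: grouping.* Keep at most the first $J^4$ subjects. Link subjects $i\ne i'$ if

$$\max_{a,a'}\ \langle\mathbf R_i-\mathbf R_{i'},\mathbf R_a-\mathbf R_{a'}\rangle<6\sqrt{J\log J},$$

where $a,a'$ range over distinct subjects other than $i,i'$. Take the connected components as the classes. Let $n$ be the smallest class size. If $n<2$, the output is arbitrary.

*Step 2: pairwise tests.* Apply three tests to every ordered pair of distinct classes.

1. **Maximum test.** For each item form a comparison $D_j$ of $m$ with $m'$, of the largest odd size at most $n$. Reject if $S_{\lceil4\log J\rceil}(D_j)=1$ for some $j$.

2. **Chebyshev test.** Put $k_0=\lfloor(\log J)/8\rfloor$ and $k=\min(n,k_0)$. For each item form $k$ comparisons $D_{j,i}$ of $m$ with $m'$, of the largest odd size at most $n/k$. Write $T_k(1+2x)=\sum_{r=0}^ka_rx^r$, where $T_k$ is the Chebyshev polynomial of the first kind. Reject if
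$$\sum_{j=1}^JU_j>2J,\qquad U_j=\sum_{r=0}^ka_r\prod_{i=1}^rS_0(D_{j,i}).$$

3. **Product test of order one.** In general, a product test of order $d$ uses $d$ comparisons $D_{j,1},\dots,D_{j,d}$ per item, of a common size $b$. It rejects if, for some integer $r\ge0$,
$$Z_r=\sum_{j=1}^J\prod_{i=1}^dS_r(D_{j,i})>h_r,$$
where
$$h_r=2\sqrt{dJe^{-r}g_r}+g_r,\qquad g_r=r+10\log(dM).$$
Only $r\le b/2$ need be checked. In Steps 2 and 3, the drifts are $t_1,\dots,t_d$ from (1), $b$ is the largest odd integer at most $n/2$, and $M$ is the number of classes found in Step 1.

*Step 3: using the extreme classes.* Suppose that exactly one class $m$ has no rejected hypothesis $m\preceq\cdot$, that exactly one class $m'$ has no rejected hypothesis $\cdot\preceq m'$, and that these classes differ. Treat them as $\bot$ and $\top$, and apply the product tests of orders two and three to all pairs of the remaining classes. Otherwise skip this step.

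The estimated order consists of the relations that no test rejects.

## 3. Theoretical Properties

Let $\Theta_L=\Theta_L(J,M,s,\Delta)$ be the set of models satisfying the following conditions.

**B1** Every item has at most $L$ levels, and distinct levels of an item differ by at least $\Delta$.

**B2** Every ordered pair of classes has either no reversal or at least $s$ reversals.

**B3** There are a least class and a greatest class.

**B4** For all $m\ne m'$, we have $\pi_m\ge1/(2M)$ and $\sum_j(c_{j,m}-c_{j,m'})^2\ge12\sqrt{J\log J}$.

Throughout, $J$ exceeds a sufficiently large absolute constant and

$$4\le M\le J,\qquad1\le s\le J/100,\qquad1/J\le\Delta\le1/20.\tag{3}$$

*Remark 1.* Conditions B1 and B2 specify how strongly dominance must fail. Condition B4 makes the subjects easy to group, so that the results measure the cost of ordering the classes. For a given pair of classes, a vanishing fraction of strongly discriminating items is enough for B4. The identities of the extreme classes are unknown.

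Let $N_{\rm ord}(L)$ be the least $N\geq1$ for which some procedure recovers the partial order, up to relabeling, with probability at least $0.9$ under every model in $\Theta_L$. Procedures may be randomized and may know $L,M,s,\Delta$. Define $N_{\rm pat}(L)$ in the same way for the pattern. Put

$$u=\frac{J\log M}{s^2},\qquad\ell=\log\frac Js,$$

and

$$\rho_d=\frac{\log(1+u^{1/d})}{\Delta^2}\quad(d=1,2,\dots),\qquad\rho_*=\frac{\ell}{\sqrt\Delta}+\frac{\ell^4}{\Delta^2\log^3J}.$$

The symbols $\asymp$, $\lesssim$ and $\gtrsim$ hide absolute constants, unless a subscript indicates a dependence.

**Theorem 1.** Under B1–B4 and (3),

$$N_{\rm ord}(L)\asymp\begin{cases}M(\log M+\rho_2),&L=2,\\ M(\log M+\rho_3),&L=3,\\ M(\log M+\rho_*),&L\ge4.\end{cases}$$

The lower bounds hold even if the class of every subject is revealed. The upper bounds are attained by the estimator of Section 2.3, which runs in polynomial time and is given none of $L,M,s,\Delta$.

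Appendices A and B contain the proof. The next theorem identifies what places the transition at four levels.

**Theorem 2.** Assume (3).

(i) Fix $L\ge2$, and suppose that $J$ is sufficiently large in terms of $L$, that $s\le2^{-L-2}J$, and that $\Delta\le1/(4L)$. Suppose that for each item the procedure is given a list of at most $L$ probabilities, at least $\Delta$ apart, containing its levels. Under B1–B4, the minimax sample size for the order is then $\asymp_LM(\log M+\rho_L)$.

(ii) If no lists are given and B3 is removed from the definition of $\Theta_L$, the minimax sample size for the order is $\asymp M(\log M+\rho_*)$ for every $L\ge2$.

Appendix C contains the proof. Finally, we give the cost of working item by item.

**Theorem 3.** Assume B1–B4 and (3).

(i) For every $L\ge2$, $N_{\rm pat}(L)\asymp M\Delta^{-2}\log J$.

(ii) There is an absolute constant $c>0$ with the following property. Suppose that $N\le cM\ell^2/(\Delta^2\log J)$. Consider any rule that receives the responses, the class of every subject, and a pair $m\not\preceq m'$, and then names one item. For some model in $\Theta_2$ and some such pair, the named item is a reversal with probability less than $1/4$.

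Appendix D contains the proof.

*Remark 2.* Fix $\varepsilon>0$. Theorems 1 and 3 give $N_{\rm ord}(L)\asymp_\varepsilon N_{\rm pat}(L)$ if $L\le3$ and $s\le J^{1/2-\varepsilon}$, or if $L\ge4$ and $s\le J^{1-\varepsilon}$. In these ranges, recovering the whole pattern first loses only a constant factor.

## 4. An Illustration

Take $M=4$, $s=\lfloor J/100\rfloor$ and $\Delta=J^{-1/4}$. Under B3 the order is either a chain or a diamond. Recovering it amounts to choosing between one ordered attribute and two binary attributes. The theorems give the following sample sizes, up to constants.

| Task | Number of subjects |
|---|---|
| Order, two levels per item | $1$ |
| Order, three levels | $J^{1/6}$ |
| Order, four levels from known lists | $J^{1/4}$ |
| Order, four or more unknown levels | $J^{1/2}/\log^3J$ |
| Naming one reversal | at least $J^{1/2}/\log J$ |
| Partially merged pattern | $J^{1/2}\log J$ |

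With two levels, a bounded number of subjects determines the order, although naming a single reversal requires a number that grows polynomially in $J$.

All three kinds of item occur in common models. A DINA item has two levels. An item measuring two attributes typically has three levels if its main effects are equal and four if they are not. The second simulation design of Chen *et al.* (2017) contains items with two, three and four levels.

## 5. Discussions and Summary

Under B1–B4 and (3), we have determined how far the recovery of the partial order can improve on the recovery of the pattern. When reversals are sparse, it improves by at most a constant factor. When they are widespread and weak, two or three levels force enough ties for evidence to be pooled across items. A fourth unknown level lets the correctly ordered items conceal the reversals.

The results concern long tests. The constants have not been optimized, and those of the Chebyshev test are too large for ordinary test lengths. The lower bounds remain valid without B4, but grouping the subjects may then cost more than ordering the classes, and we do not determine the rate in that case.

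# Appendix

We use the following standard inequalities (Boucheron *et al.*, 2013; Tsybakov, 2009).

- **Hoeffding.** A sum of $q$ independent variables in $[-A,A]$ deviates from its mean by at least $x$ in a given direction with probability at most $\exp\{-x^2/(2qA^2)\}$.
- **Bernstein.** A sum of independent centered variables in $[-1,1]$, with total variance at most $v$, exceeds $\sqrt{2vg}+g$ with probability at most $e^{-g}$.
- **Chernoff.** A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
- **Testing.** Two equally likely distributions can be distinguished with probability at most $(1+\mathrm{TV})/2$. Moreover, $\mathrm{TV}^2\le1-e^{-\mathrm{KL}}$ and $\mathrm{KL}\le\chi^2$.

Terms written $o(1)$ tend to zero as $J\to\infty$, uniformly over (3). Note that $\log100\le\ell\le\log J$.

## A. Proof of the Upper Bounds in Theorem 1

We use three lemmas, proved in Appendix E. In them the classes of the subjects are fixed and known.

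**Lemma 1.** Let $D$ be a comparison of size $b$ and drift $t$.

(a) $ES_r(D)$ is nondecreasing in $t$, and $S_r(D)$ is symmetric if $t=0$. If $t\le0$, then $P(S_r(D)=1)\le e^{-r}$. If $t\ge0$, then $P(S_r(D)=-1)\le e^{-r}$.

(b) If $t>0$ and $bt^2\ge8r$, then $P(S_r(D)\ne1)\le e^{-r}$.

(c) If $t\ge0$, then $ES_0(D)\ge\frac13\min(1,\sqrt b\,t)$.

**Lemma 2.** Consider a product test of order $d$, with $J$ sufficiently large in terms of $d$. Call an item *active* if all its drifts are at least $\Delta$.

(a) If every item has a zero drift or exactly one negative drift, the test rejects with probability at most $2(dM)^{-10}$.

(b) Suppose that $s>J^{1/3}$, that every item is active or has a zero drift, and that at least $s/d$ items are active. There is a constant $C_d$ such that, if $b\ge C_d\rho_d$, the test rejects with probability at least $1-2(dM)^{-10}$.

**Lemma 3.** If $m\preceq m'$, the Chebyshev test rejects with probability at most $e^{-\sqrt J/2}$. Suppose instead that $c_{j,m}-c_{j,m'}\ge\Delta$ for at least $s$ items, that $\ell\le k_0/4$, and that $n$ is at least a sufficiently large absolute multiple of $\rho_*$. Then the test rejects with probability at least $1-e^{-\sqrt J/2}$.

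Let $\rho$ be $\rho_2$, $\rho_3$ or $\rho_*$ according to $L$, and suppose that $N\ge CM(\log M+\rho)$ for a large absolute constant $C$. The right side is $O(J^3\log J)$, so the inequality still holds after Step 1 discards any subjects beyond the first $J^4$.

*Grouping.* By B4 and Chernoff's inequality, all classes have at least $N/(4M)$ subjects, except with probability $Me^{-N/(16M)}\le0.01$. Condition on memberships with this property.

Each inner product in Step 1 is a sum of $J$ independent variables in $[-1,1]$. All of them differ from their means by less than $6\sqrt{J\log J}$, except with probability $2J^{16}J^{-18}$. If $i$ and $i'$ share a class, all the means are zero. Otherwise, choose $a$ from the class of $i$ and $a'$ from the class of $i'$. By B4 this gives a mean of at least $12\sqrt{J\log J}$.

Thus Step 1 finds the classes exactly with probability $1-o(1)$. On that event the estimator agrees with the one that applies Steps 2 and 3 to the true classes. It suffices to analyze the latter, for which $n\ge(C/4)(\log M+\rho)$.

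*True relations are retained.* Define the product tests of orders two and three using the true $\bot$ and $\top$. If $m\preceq m'$, then $t_1\le0$ and $t_2,t_3\ge0$ on every item. By Lemmas 1(a), 2(a) and 3, the probability that some test rejects some true relation is at most

$$M^2\big(J^{-3}+e^{-\sqrt J/2}+6M^{-10}\big)<0.01.$$

Outside this event, $\bot$ and $\top$ have the properties required in Step 3. Hence that step is either skipped or uses the correct extreme classes, and no true relation is rejected.

*False relations are rejected.* There are three cases.

First suppose that $L\le3$ and $s\le J^{1/3}$, or that $L\ge4$ and $\ell>k_0/4$. Then $\rho\gtrsim\Delta^{-2}\log J$. By Lemma 1(b), the maximum test rejects all false relations, except with probability $M^2J^{-4}$.

Next suppose that $L\ge4$ and $\ell\le k_0/4$. By B1, B2 and Lemma 3, the Chebyshev test rejects all false relations, except with probability $M^2e^{-\sqrt J/2}$.

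Finally suppose that $L\in\{2,3\}$ and $s>J^{1/3}$. For a false relation $m\preceq\bot$ or $\top\preceq m'$, every drift $t_1$ is zero or at least $\Delta$, and at least $s$ are positive. Since $\rho_1\le L\rho_L$, Lemma 2(b) applies to the test of order one. When these relations are all rejected, Step 3 identifies the extreme classes and is carried out. Every other false relation is between two non-extreme classes. For such a pair, B1 and (2) show that Lemma 2(b) applies with $d=L$, the active items being the reversals. The total failure probability in this case is at most $2M^{-8}$.

In every case the error probabilities add to less than $0.1$. □

## B. Proof of the Lower Bounds in Theorem 1

### B.1. A Common Construction

Take $\pi_m=1/M$ and reveal all memberships. The classes are $\bot$, $\top$, pairs $(m_p,m'_p)$ for $p=1,\dots,H$, and at most one spare class, where

$$H=\lfloor(M-2)/2\rfloor\ge M/5.$$

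Call the first $\lfloor J/2\rfloor$ items *anchors* and the others *probes*.

**Lemma 4.** There are anchors with levels $0.1$ and $0.9$ such that the pairs $(\bot,m)$, $(m,\top)$ and $(m_p,m'_p)$ have no reversal among them, while every other ordered pair of distinct classes has at least $J/100$.

The proof is in Appendix E. Fix these anchors, which ensure B4 for large $J$. All our probes will keep $\bot$ lowest and $\top$ highest, so B3 holds. Condition B2 then needs checking only for the pairs $(m_p,m'_p)$. The number of comparable pairs, which does not depend on the labeling, determines how many of the relations $m_p\preceq m'_p$ hold.

We draw the probes from a prior. It suffices to show that the model belongs to $\Theta_L$ with probability $1-o(1)$ and that every procedure has average success probability at most $0.8$.

### B.2. Equally Spaced Levels

We prove the lower bound $\gtrsim_LM(\log M+\rho_L)$ for any fixed $L\ge2$, assuming $s\le2^{-L-2}J$ and $\Delta\le1/(4L)$. For $L=2,3$ these assumptions follow from (3).

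We may assume that $s\ge J^{1/3}$. Otherwise, raising $s$ to $\lceil J^{1/3}\rceil$ shrinks $\Theta_L$, and $\rho_L\asymp_L\Delta^{-2}\log J$ for both values of $s$.

*The prior.* On each probe, code the probability $1/2+x\Delta$ by $x\in\{0,\dots,L-1\}$. Give $\bot$ and the spare class code $0$, and give $\top$ code $L-1$. Draw independent fair bits $\omega_1,\dots,\omega_H$, and put $\epsilon=2^{L+1}s/J\le1/2$.

Given these bits, draw the codes $(x,y)$ of $(m_p,m'_p)$ independently for every pair and probe. With probability $1-\epsilon$, take $(0,0)$. Otherwise draw $(z_1,\dots,z_L)$ uniformly from the binary vectors of parity $\omega_p$, and set

$$x=z_1,\qquad y=z_2+\dots+z_L.$$

A reversal occurs exactly when $z=(1,0,\dots,0)$. This is impossible if $\omega_p=0$, and has probability $4s/J$ on each probe if $\omega_p=1$. By Chernoff's inequality, all pairs with $\omega_p=1$ have at least $s$ reversals, except with probability $Me^{-s/4}=o(1)$. On that event the model is in $\Theta_L$ and its order determines $\sum_p\omega_p$.

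Under either parity, any $L-1$ of the $z_i$ are independent fair bits. Hence the moments of $(x,y)$ of total degree below $L$ do not depend on $\omega_p$, and neither does the law of $y$.

*Reduction to single pairs.* Condition on the memberships. Let $Q_{p,\omega}$ be the law of the probe responses of the subjects in pair $p$, given $\omega_p=\omega$, and put $\tau_p=\mathrm{TV}(Q_{p,0},Q_{p,1})$. All other responses are independent of these responses and of the bits.

The joint laws given that $\sum_p\omega_p$ is even and odd differ by

$$2^{1-H}\bigotimes_p(Q_{p,0}-Q_{p,1}).$$

Their total variation distance is therefore $\prod_p\tau_p$. Averaging over memberships, the probability of recovering the order is at most

$$\frac12+\frac12E\prod_{p=1}^H\tau_p+o(1).\tag{4}$$

*The term $M\rho_L$.* Let $n_p$ be the number of subjects in pair $p$, and code their responses to one probe as $\sigma_i=\pm1$. Relative to fair coins, these responses have density

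$$f_\omega(\sigma)=E\Big[\prod_{i\text{ in }m_p}(1+2\Delta x\sigma_i)\prod_{i\text{ in }m'_p}(1+2\Delta y\sigma_i)\ \Big|\ \omega_p=\omega\Big]\ge1-\epsilon\ge\frac12.$$

Expand $f_1-f_0$ in the orthonormal monomials $\prod_{i\in A}\sigma_i$. The coefficients with $|A|<L$ vanish. The others are at most $\epsilon(2L\Delta)^{|A|}$ in absolute value. With $\zeta=4L^2\Delta^2n_p$, it follows that

$$\chi^2(f_1,f_0)\le2\epsilon^2\sum_{r\ge L}\frac{\zeta^r}{r!}\le2\epsilon^2(e^\zeta-1)^L.$$

The last inequality holds coefficient by coefficient, since $r!$ times the coefficient of $\zeta^r$ in $(e^\zeta-1)^L$ counts the surjections from $r$ points onto $L$ points. Adding over the independent probes gives

$$\mathrm{KL}(Q_{p,1},Q_{p,0})\le2^{2L+3}\frac{s^2}J(e^\zeta-1)^L.\tag{5}$$

Suppose that $N\le\gamma M\rho_L/(40L^2)$, where $0<\gamma\le1$. At least $H/2$ pairs have $n_p\le2N/H\le10N/M$. For these pairs,

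$$e^\zeta-1\le(1+u^{1/L})^\gamma-1\le\gamma u^{1/L}.$$

Thus (5) is at most $\kappa\log M$, where $\kappa=2^{2L+3}\gamma^L$, and

$$\prod_p\tau_p\le(1-M^{-\kappa})^{M/20}.$$

For $\kappa\le1/2$ and $M\ge200$, this is at most $e^{-\sqrt M/20}\le1/2$. For each of the finitely many remaining $M$, it tends to zero with $\kappa$. Hence some $\gamma>0$, depending only on $L$, makes (4) at most $3/4+o(1)$ for all $M$.

*The term $M\log M$.* For $M<2500$ this bound follows from $N\ge1$. Suppose that $M\ge2500$ and $N\le(M\log M)/4$. The number of classes among $m_1,\dots,m_H$ that contain no subject has mean

$$H(1-1/M)^N\ge(M/5)e^{-2N/M}\ge\sqrt M/5\ge10.$$

The indicators of being empty are negatively correlated, so the variance is at most the mean. By Chebyshev's inequality, some $m_p$ is empty with probability at least $0.9$. For that pair $\tau_p=0$, because the law of $y$ does not depend on $\omega_p$. Thus (4) is at most $0.55+o(1)$.

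### B.3. Four Unknown Levels

Since $\Theta_2\subset\Theta_4\subset\Theta_L$ for $L\ge4$, it remains to prove that $N_{\rm ord}(4)\gtrsim M\rho_*$. The next lemma, proved in Appendix E, is a version of the moment-matching construction used by Juditsky and Nemirovski (2002) and Blanchard *et al.* (2018).

**Lemma 5.** Let $k\ge1$ be an integer and put $B=32\Delta k^2/\ell^2$. There are probability measures $\nu_0$ on $[\Delta,\Delta+B]$ and $\nu_1$ on $\{-\Delta\}\cup[\Delta,\Delta+B]$ whose moments agree up to degree $k$, with $\nu_1\{-\Delta\}\ge\sqrt{s/J}$.

Put $k_*=\ell/\sqrt{128\Delta}$, which exceeds one by (3). We use only $k\le k_*$, so that $B\le1/4$.

Draw a fair bit $\omega$, and then draw $\theta_j$ from $\nu_\omega$ independently for each probe. Set

$$c_{j,\bot}=0.1,\qquad c_{j,\top}=0.9,\qquad c_{j,m'_1}=\tfrac12+\theta_j,\tag{6}$$

and give every other class probability $1/2$. Condition B1 holds with $L=4$.

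If $\omega=0$, then $m_1\preceq m'_1$. If $\omega=1$, the number of reversals for this pair is binomial, with mean at least $\sqrt{sJ}/2\ge\max(5s,\sqrt J/2)$. It is therefore at least $s$ with probability $1-o(1)$. Hence, with probability $1-o(1)$, the model belongs to $\Theta_4$ and its order determines $\omega$.

Only the $n'$ subjects in class $m'_1$ carry information about $\omega$. By Markov's inequality, $n'\le10N/M$ with probability at least $0.9$. If on this event the two laws of their responses are at total variation distance $o(1)$, every procedure succeeds with probability at most $0.55+o(1)$.

First take $k=\lfloor k_*\rfloor$. The probability of any vector of responses to probe $j$ is a polynomial in $\theta_j$ of degree at most $n'$. The two laws are therefore identical when $n'\le k_*$. This proves

$$N_{\rm ord}(4)\gtrsim M\ell/\sqrt\Delta.\tag{7}$$

Next put $k=\lceil2\log J\rceil$. If $k>k_*$, then

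$$\frac{\ell^4}{\Delta^2\log^3J}=\frac\ell{\sqrt\Delta}\Big(\frac\ell{\sqrt\Delta\log J}\Big)^3\lesssim\frac\ell{\sqrt\Delta},$$

and (7) suffices.

Otherwise apply Lemma 5 with this $k$. Since $k\ge\ell$, we have $B\ge\Delta$ and $|\theta_j|\le2B$. Relative to fair coins, the responses to one probe have density

$$f_\omega(\sigma)=\int\prod_{i=1}^{n'}(1+2\theta\sigma_i)\,d\nu_\omega(\theta).$$

By orthonormality and the agreement of moments,

$$\|f_1-f_0\|_2^2\le4\sum_{r>k}\binom{n'}r(16B^2)^r\le4\sum_{r>k}\Big(\frac{16en'B^2}r\Big)^r.$$

This is at most $4\sum_{r>k}e^{-2r}\le e^{-2k}$ whenever

$$n'\le\frac k{16e^3B^2}=\frac{\ell^4}{2^{14}e^3\Delta^2k^3}.$$

In that case the total variation distance over all probes is at most $Je^{-k}\le1/J$. Hence $N_{\rm ord}(4)\gtrsim M\ell^4/(\Delta^2\log^3J)$. Together with (7), this completes the proof. □

## C. Proof of Theorem 2

(i) The levels in Appendix B.2 come from fixed lists, which reveal nothing about the random choices. The lower bound proved there therefore applies.

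For the upper bound, group the subjects and apply the maximum test as in Appendix A. This suffices if $s\le J^{1/3}$, so suppose that $s>J^{1/3}$.

Write the list for an item as $v_1\le\dots\le v_L$, repeating its last entry if necessary. Put $x=c_{j,m}$ and $y=c_{j,m'}$. For each $k=1,\dots,L-1$, apply a product test of order $L$ with drifts

$$x-v_1,\ \dots,\ x-v_k,\qquad v_{k+1}-y,\ \dots,\ v_L-y.$$

A class is compared with a known number $v$ by simulating Bernoulli$(v)$ responses. We use the largest odd size at most $n/L$.

If none of these drifts is zero, then $x>v_k$ and $y<v_{k+1}$, because $x$ and $y$ are in the list. The item is then active, and it is a reversal because $x\ge v_{k+1}>y$. Conversely, a reversal is active for the largest $k$ with $v_k=y$.

Thus Lemma 2(a) applies to all $L-1$ tests of a true relation. For a false relation, some test has at least $s/L$ active items, and Lemma 2(b) applies once $n$ is a sufficiently large multiple of $1+\rho_L$, depending only on $L$. The product tests make an error with total probability at most $2LM^2(LM)^{-10}$.

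(ii) For the upper bound, use only Step 1, the maximum test and the Chebyshev test. Their analysis in Appendix A uses neither B3 nor a bound on the number of levels.

For the lower bound, carry out Appendix B.3 with $M+2$ classes, delete $\bot$ and $\top$, and give the remaining classes equal proportions. By (6), every item now has at most two levels. The argument is otherwise unchanged and gives the term $M\rho_*$. The term $M\log M$ follows from Theorem 1, since removing B3 enlarges the parameter space. □

## D. Proof of Theorem 3

(i) Suppose that $N\ge CM\Delta^{-2}\log J$ for a large constant $C$. Group the subjects as in Appendix A. Declare $c_{j,m}>c_{j,m'}$ exactly when the statistic of the maximum test equals one for that item and pair, and declare a tie when neither inequality is declared. By Lemma 1, an error occurs in these declarations with probability at most $JM^2J^{-4}=o(1)$.

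For the lower bound, use Appendix B.1. Under the first hypothesis, every probe gives $\top$ probability $1/2+\Delta$ and all other classes probability $1/2$. Under the second, class $m'_1$ is also raised to $1/2+\Delta$ on one uniformly chosen probe. All these models belong to $\Theta_2$, and the patterns under the two hypotheses differ under any relabeling.

If $m'_1$ contains $n'$ subjects, independence of the probes gives

$$\chi^2=\frac{(1+4\Delta^2)^{n'}-1}{\lceil J/2\rceil}.$$

This is at most $2J^{-1/2}$ when $n'\le(\log J)/(8\Delta^2)$. Markov's inequality, applied as in Appendix B.3, gives the lower bound.

(ii) Use the anchors again. On each probe give $\top$ probability $1/2+\Delta$. Independently on each probe, give $m_1$ probability $1/2+\Delta$ with chance $\epsilon=e^{-\ell/2}\le0.1$. All other probabilities on probes are $1/2$.

As in Appendix B.3, with probability $1-o(1)$ the pair $(m_1,m'_1)$ has at least $s$ reversals and the model is in $\Theta_2$. No anchor is a reversal for this pair.

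Let $m_1$ contain $n'$ subjects, so that $n'\le100N/M$ with probability at least $0.99$. The posterior probability that probe $j$ is a reversal is at most $\epsilon\Lambda_j/(1-\epsilon)$, where

$$\Lambda_j=\prod_{i\text{ in }m_1}(1+2\Delta\sigma_{ij})\le\exp\Big(2\Delta\sum_{i\text{ in }m_1}\sigma_{ij}\Big)$$

and $\sigma_{ij}=2R_i^j-1$. By Hoeffding's inequality, with probability at least $1-1/J$ all the sums in the exponent are at most $2n'\Delta+2\sqrt{n'\log J}$.

On these two events, the assumed bound on $N$ and the inequality $\ell\le\log J$ give

$$\log\Lambda_j\le4n'\Delta^2+4\Delta\sqrt{n'\log J}\le(400c+40\sqrt c)\,\ell\le\ell/8$$

for sufficiently small $c$. Every posterior probability is then at most $100^{-3/8}/0.9<0.2$. Any rule therefore has average success probability at most $0.21+o(1)$. The same bound holds after conditioning on there being at least $s$ reversals, which proves the claim. □

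## E. Proof of Supporting Lemmas

*Proof of Lemma 1.* The variable $D$ increases stochastically with $t$ and is symmetric at $t=0$. The function $S_r$ is odd and nondecreasing. Hoeffding's inequality bounds the probability of a deviation of $\sqrt{2br}$ from $ED=bt$, in either given direction, by $e^{-r}$. This proves (a). It also proves (b), because there $bt\ge2\sqrt{2br}$.

For (c), write $b=2q+1$. Differentiating the binomial tail gives

$$\frac d{dt}ES_0(D)=b\binom{2q}q4^{-q}(1-t^2)^q.$$

We have $\binom{2q}q4^{-q}\ge(2b)^{-1/2}$. For $0\le t\le b^{-1/2}$ we also have $(1-t^2)^q\ge1-q/b\ge1/2$. On this interval the derivative is therefore at least $\sqrt b/3$. Integrate from zero, and use monotonicity for larger $t$. □

*Proof of Lemma 2.* (a) Fix $r$, and let $X_j$ be the $j$th product in $Z_r$. If the item has a zero drift, then $X_j$ is symmetric and $P(X_j=1)\le e^{-r}$.

Otherwise one drift is negative and the rest are positive, so $EX_j\le0$. The event $X_j=1$ then requires some factor to have the sign opposite to its drift. By Lemma 1(a), $P(X_j=1)\le de^{-r}$.

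In both cases $p_j=P(X_j=1)\le P(X_j=-1)$. Hence $X_j$ is stochastically dominated by a variable that takes the values $\pm1$ with probability $p_j$ each and is otherwise zero. These variables have total variance at most $2dJe^{-r}$. Bernstein's inequality gives

$$P(Z_r>h_r)\le e^{-g_r}.\tag{8}$$

Summing over $r\geq0$ proves (a).

(b) Let $w\ge s/d$ be the number of active items. There is a constant $K\ge1$, depending only on $d$, such that

$$h_0+\sqrt{2Jg_0}\le K\sqrt{J\log M}=Ks\sqrt u.$$

Put $K'=d3^dK$.

First suppose that $u\le(K')^{-2}$. Then $\log(1+u^{1/d})\ge u^{1/d}/2$, so a sufficiently large $C_d$ ensures that $\min(1,\sqrt b\Delta)^d\ge K'\sqrt u$. Inactive items contribute mean zero to $Z_0$. By Lemma 1(c),

$$EZ_0\ge\frac sd\,3^{-d}K'\sqrt u\ge h_0+\sqrt{2Jg_0}.$$

Hoeffding's inequality gives $P(Z_0\le h_0)\le e^{-g_0}=(dM)^{-10}$.

Now suppose that $u>(K')^{-2}$. Take $r=\lceil2\log(1+u)\rceil+r_d$, where $r_d$ is a positive integer depending only on $d$. Since $e^{-r/2}\le1/u$ and $g_r\le(r+10)\log(dM)$,

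$$Je^{-r}g_r\le s^2\,\frac{\log(dM)}{\log M}\,(r+10)e^{-r/2}.$$

Choose $r_d$ so large that $2\sqrt{dJe^{-r}g_r}\le s/(16d)$ and $de^{-r}\le1/4$. For large $J$ we also have $g_r\le s/(16d)$, because $g_r\lesssim_d\log J$ and $s>J^{1/3}$. Thus $h_r\le w/8$.

As $u$ is bounded below, $r\lesssim_d\log(1+u^{1/d})$. A sufficiently large $C_d$ therefore ensures that $b\Delta^2\ge8r$. By Lemma 1(b), each active product equals one with probability at least $3/4$, and so has mean at least $1/2$. The sum of the active products exceeds $w/4$, except with probability $e^{-w/32}\le(dM)^{-10}$.

The inactive products are symmetric. By the argument for (8), their sum is at least $-h_r$, except with probability $e^{-g_r}$. Outside these two events, $Z_r>w/4-h_r\ge h_r$. □

*Proof of Lemma 3.* The polynomial $T_k(1+2x)$ has a positive leading coefficient, and all its roots are real and negative. Hence all $a_r$ are positive, and

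$$|U_j|\le\sum_ra_r=T_k(3)\le6^k\le J^{1/4}.$$

By Hoeffding's inequality, $\sum_jU_j$ deviates from its mean by at least $J$ in a given direction with probability at most $e^{-\sqrt J/2}$.

Independence of the comparisons gives $EU_j=T_k(1+2\mu_j)$, where $\mu_j=ES_0(D_{j,1})$. On a non-reversal, $\mu_j\in[-1,0]$, so $|EU_j|\le1$. This proves the first assertion.

For the second, note that $EU_j\ge-1$ for every item. At least $s$ items have

$$\mu_j\ge\eta=\tfrac13\min(1,\sqrt b\Delta).$$

We claim that $\eta\ge4\ell^2/k^2$. If $n\le k_0$, then $k=n$ and $b=1$, and the claim follows from $n\ge4\ell/\sqrt\Delta$. If $n>k_0$, then $k=k_0$ and $b\ge n/(3k_0)$. The claim then follows from $12\ell^2/k_0^2<1$ and $n\ge432\ell^4/(k_0^3\Delta^2)$. Both requirements on $n$ hold by assumption.

For $x\ge1$, we have $T_k(x)\ge\frac12(x+\sqrt{x^2-1})^k$. Consequently

$$T_k(1+2\eta)\ge\tfrac12(1+2\sqrt\eta)^k\ge\tfrac12e^{k\sqrt\eta}\ge\tfrac12(J/s)^2.$$

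Since $T_k$ is increasing on $[1,\infty)$, it follows that $\sum_jEU_j\ge-J+J^2/(2s)\ge3J$. The deviation bound completes the proof. □

*Proof of Lemma 4.* Draw the anchors independently, always placing $\bot$ low and $\top$ high. On each anchor, draw the pairs $(m_p,m'_p)$ independently and uniformly from (low, low), (low, high) and (high, high). Place the spare class by an independent fair coin.

The listed pairs have no reversal. Every other ordered pair is reversed by each anchor with probability at least $1/9$. By Chernoff's inequality, the probability that it has fewer than $J/100$ reversals is exponentially small in $J$. There are $O(J^2)$ pairs, also when the construction has $M+2$ classes, so a suitable choice exists for large $J$. □

*Proof of Lemma 5.* Let $x_0<\dots<x_k$ be the images of the $k+1$ points of $[-1,1]$ at which $|T_k|=1$, under the increasing affine map onto $[\Delta,\Delta+B]$. Lagrange interpolation gives weights $w_i$ such that

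$$q(-\Delta)=\sum_{i=0}^kw_iq(x_i)\tag{9}$$

for every polynomial $q$ of degree at most $k$. In particular, $\sum_iw_i=1$.

The weights alternate in sign because $-\Delta<x_0$. The rescaled Chebyshev polynomial takes alternating values $\pm1$ at the nodes. Applying (9) to it gives

$$\sum_i|w_i|=T_k(1+4\Delta/B)\le\exp\big(k\sqrt{8\Delta/B}\big)=e^{\ell/2}.$$

Here we used $T_k(\cosh y)=\cosh(ky)$ and $\cosh y\ge1+y^2/2$.

Write $w_i^+$ and $w_i^-$ for the positive and negative parts of $w_i$. Put $W=\sum_iw_i^+=1+\sum_iw_i^-$, so that $W\le e^{\ell/2}$, and define

$$\nu_0=\frac1W\sum_iw_i^+\delta_{x_i},\qquad\nu_1=\frac1W\Big(\delta_{-\Delta}+\sum_iw_i^-\delta_{x_i}\Big).$$

These are probability measures. By (9) their moments agree up to degree $k$, and $\nu_1\{-\Delta\}=1/W\ge\sqrt{s/J}$. □
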